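\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\gap}{gap}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Directional metric regularity of arbitrary closed multifunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for the directional metric regularity of a closed multifunction between Asplund spaces, assuming neither convex values nor a Lipschitz property. It consists of a coderivative condition on a half-space and the vanishing of a scalar gap. If the multifunction has convex values, or is Lipschitz, the criterion involves coderivatives alone, and its constant is the exact radius of robustness under Lipschitz perturbations. Examples show that the sufficient condition of Huynh and Th\'era is not necessary, and that the gap cannot be omitted in general.
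\end{abstract}

\noindent\emph{MSC:} 49J52, 49J53, 90C31.

\section{Introduction}

Metric regularity bounds the distance to the solution set of an inclusion $y\in F(x)$ by a multiple of the residual. The property originates in the theorems of Banach, Lyusternik and Graves. For closed multifunctions between Asplund spaces it is completely described by coderivatives; see \cite{Io00,Mor} and the references there.

Throughout, $X$ and $Y$ are nonzero real normed spaces, and products carry the maximum norm. We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, $S_Y$ for the unit sphere, and $\cl$ and $\conv$ for closure and convex hull. A multifunction $F:X\rightrightarrows Y$ is \emph{closed} if its graph $\gph F$ is closed. It is \emph{metrically regular} at $(x_0,y_0)\in\gph F$ if, for some $\tau>0$,
\begin{equation}\label{MR}
d(x,F^{-1}(y))\le\tau\, d(y,F(x))
\end{equation}
for all $(x,y)$ near $(x_0,y_0)$. We use the conventions $\inf\emptyset=\infty$, $\sup\emptyset=0$, $1/0=\infty$ and $1/\infty=0$.

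In sensitivity analysis, \eqref{MR} is often needed only when $y$ can be reached from $F(x)$ in a direction close to a given $\bar y$. This is the \emph{directional metric regularity} of Arutyunov, Avakov and Izmailov \cite{AAI}. Ioffe \cite{Io10} placed it in a general theory of relative regularity and characterized it for convex graphs. Huynh and Th\'era \cite[Theorem 5]{HT} obtained a sufficient condition for multifunctions that are \emph{both} pseudo-Lipschitz and convex-valued. It uses the coderivative of the doubled mapping $G(x)=F(x)\times F(x)$. (Our numbered references to \cite{HT}, and our comments on them, concern the arXiv version.) Huynh, Nguyen and Th\'era \cite{HNT} extended the slope and coderivative approach to a cone of directions. As far as we know, no necessary and sufficient coderivative criterion is available for general convex-valued multifunctions, or for multifunctions with nonconvex values.

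Two related notions should be distinguished from this one. In \cite{Gf,HNT16} the direction restricts the way in which $(x,y)$ approaches $(x_0,y_0)$. In \cite{DPS,DP} the residual is replaced by a minimal time function. The resulting property is equivalent to directional openness, for which those papers give coderivative conditions. Directional openness is necessary for the property studied here, but it is not sufficient.

Our objective is to characterize directional metric regularity for every closed multifunction between Asplund spaces, and for every set of directions. For a single direction $\bar y$ and convex values, the answer is
\[
\liminf\big\{\|x^*\|:\ x^*\in D^*F(x,v)(y^*),\ \|y^*\|=1,\ \la y^*,\bar y\ra\le\delta\big\}>0,
\]
where $(x,v)\to(x_0,y_0)$ and $\delta\downarrow0$. No continuity of $F$ is required, and $G$ does not appear. This condition is strictly weaker than that of \cite{HT}. For Lipschitz multifunctions with nonconvex values, one must also test all unit vectors $y^*$ at those points $v$ which can be reached from another point of $F(x)$ in a direction close to $\bar y$. For arbitrary closed multifunctions, the additional condition is the vanishing of a gap.

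Section~2 separates directional regularity into openness and the gap. Section~3 contains the main result (Theorem~\ref{main}), estimates of the modulus, and two examples. Section~4 computes the radius of robustness.

\section{Metric characterization of directional regularity}

Fix $F:X\rightrightarrows Y$, a point $(x_0,y_0)\in\gph F$ and a nonempty set $E\subseteq S_Y$. For $\delta\in(0,1)$ put
\[
U_\delta=B(x_0,\delta)\times B(y_0,\delta),\qquad \Gamma_\delta=\gph F\cap U_\delta,\qquad
C_\delta=\{tq:\ t\ge0,\ d(q,E)<\delta\}.
\]
The set $C_\delta\setminus\{0\}$ is the union of the open balls $B(te,\delta t)$ with $e\in E$ and $t>0$.

\begin{definition}\label{defreg}
$F$ is \emph{$E$-regular} at $(x_0,y_0)$, with constants $\tau>0$ and $\delta\in(0,1)$, if \eqref{MR} holds whenever
\[
(x,y)\in U_\delta,\qquad d(y,F(x))<\delta,\qquad y\in F(x)+C_\delta .
\]
The infimum of such $\tau$ is denoted by $\reg_EF$. We say that $F$ is \emph{$E$-open}, with constants $c>0$ and $\rho\in(0,1)$, if
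\[
d(x,F^{-1}(v+w))\le c\|w\|\qquad\text{for all }(x,v)\in\Gamma_\rho,\ w\in C_\rho,\ \|w\|<\rho .
\]
\end{definition}

The choice $E=\{\bar y/\|\bar y\|\}$ gives metric regularity in the direction $\bar y\ne0$. The choice $E=S_Y$ gives ordinary metric regularity, which is the case $\bar y=0$. Regularity relative to a cone $C$ corresponds to $E=C\cap S_Y$.

Openness controls $d(x,F^{-1}(y))$ by $\|y-z\|$, where $z\in F(x)$ and $y-z\in C_\delta$. Another point $v\in F(x)$ may be much closer to $y$ than $z$ is. The next definition records such pairs $z,v$.

\begin{definition}
A \emph{$\delta$-chord} is a quadruple $(x,v,e,t)$ such that
\[
(x,v)\in\Gamma_\delta,\qquad e\in E,\qquad t>0,\qquad d(v-te,F(x))<\delta t .
\]
Its \emph{tip} is $(x,v)$. Put
\[
\omega_\delta=\sup\Big\{\tfrac1s\,d\big(v-se,F(B(x,s/\delta))\big):\ (x,v,e,t)\text{ is a $\delta$-chord},\ 0<s\le\delta\min\{t,1\}\Big\}.
\]
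This number lies in $[0,1]$ and is nondecreasing in $\delta$. The \emph{gap} of $F$ is $\gap_EF=\lim_{\delta\downarrow0}\omega_\delta$.
\end{definition}

Thus the gap vanishes when one can move back from the tip of a chord, approximately along the chord, at a proportional cost in $X$.

\begin{lemma}\label{nec}
Let $F$ be $E$-regular with constants $\tau$ and $2\delta$. Then $F$ is $E$-open with constants $\tau$ and $\delta$. Moreover, for every $\delta$-chord $(x,v,e,t)$,
\begin{equation}\label{tip}
d(x,F^{-1}(y))\le\tau\|y-v\|\qquad\text{whenever }\|y-v\|\le\delta\min\{t,1\}.
\end{equation}
\end{lemma}

\begin{proof}
For openness, take $y=v+w$ in Definition~\ref{defreg}. For \eqref{tip}, choose $z\in F(x)$ with $\|v-te-z\|<\delta t$. Then $\|y-z-te\|<2\delta t$, so $y\in F(x)+C_{2\delta}$. Also $(x,y)\in U_{2\delta}$ and $d(y,F(x))\le\|y-v\|\le\delta$.
\end{proof}

We call $(x,y,v,z,t,q,e)$ \emph{$\delta$-admissible} if
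\begin{equation}\label{adm}
\begin{gathered}
(x,y)\in U_\delta,\qquad v,z\in F(x),\qquad 0<r:=\|y-v\|<\delta,\\
y=z+tq,\qquad t>0,\qquad e\in E,\qquad \|q-e\|<\delta .
\end{gathered}
\end{equation}
To prove $E$-regularity with constants $\tau,\delta$, it suffices to show that $d(x,F^{-1}(y))\le\tau r$ for all such data.

The next two proofs aim at a point slightly behind $y$, so that the remaining error lies in the cone of directions. This device appears in the robustness proof of \cite[Section 4]{HT}.

\begin{theorem}\label{metric}
$F$ is $E$-regular at $(x_0,y_0)$ if and only if $F$ is $E$-open there and $\gap_EF=0$.
\end{theorem}

\begin{proof}
If $F$ is $E$-regular, Lemma~\ref{nec} gives openness. Relation \eqref{tip} with $y=v-se$ gives $\omega_\delta=0$ for all small $\delta<1/\tau$.

Conversely, let $F$ be $E$-open with constants $c,\rho$, and choose $\sigma\in(0,\rho)$ with $\omega_\sigma<\rho/2$. Put $\delta=\rho^2\sigma^2/10$, take data \eqref{adm}, and set $s=2r/\rho$. Note that $s/\sigma<\rho\sigma/5$.

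Suppose first that $t<s/\sigma$. Then $\|y-z\|\le2s/\sigma<2\rho/5$ and $(x,z)\in\Gamma_\rho$. Openness at $(x,z)$ gives $d(x,F^{-1}(y))\le2cs/\sigma$.

Suppose now that $s\le\sigma t$. Then
\[
\|v-te-z\|\le r+\delta t\le(\rho\sigma/2+\delta)t<\sigma t,
\]
so $(x,v,e,t)$ is a $\sigma$-chord, and $s\le\sigma\min\{t,1\}$. Hence there is $(u,p)\in\gph F$ with $\|u-x\|<s/\sigma$ and $\|v-se-p\|<\rho s/2$. It follows that
\[
\|y-p-se\|<r+\rho s/2=\rho s .
\]
Thus $y-p\in C_\rho$, $\|y-p\|<2s<2\rho/5$, and $(u,p)\in\Gamma_\rho$. Openness at $(u,p)$ gives $d(x,F^{-1}(y))\le s/\sigma+2cs$.

In both cases $d(x,F^{-1}(y))\le2(1+2c)r/(\rho\sigma)$.
\end{proof}

We say that $F$ has \emph{$E$-convex values} if, for some $\delta$, the segment $[z,v]$ lies in $F(x)$ whenever $x\in B(x_0,\delta)$, $v,z\in F(x)$ and $v-z\in C_\delta$. This holds in particular if $F(x)$ is convex, possibly empty, for all $x$ near $x_0$.

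\begin{proposition}\label{convgap}
If $F$ has $E$-convex values, then $\gap_EF=0$.
\end{proposition}

\begin{proof}
Let $\delta$ be small, let $(x,v,e,t)$ be a $\delta$-chord, and take $z\in F(x)$ with $\|v-te-z\|<\delta t$. For $0<s\le t$, the point $v+(s/t)(z-v)$ belongs to $F(x)$ and is within $\delta s$ of $v-se$. Hence $\omega_\delta\le\delta$.
\end{proof}

\begin{lemma}\label{exact}
Let $F$ be $E$-open and let $\tau,\delta>0$. If $y\in\cl F(\bar B(x,\tau r))$ for all $\delta$-admissible data, then $\reg_EF\le\tau$.
\end{lemma}

\begin{proof}
Let $c,\rho$ be the constants of openness, and decrease $\delta$ so that $(1+\tau)\delta<\rho$. Take data \eqref{adm}. For small $s>0$, they remain admissible when $y$ and $t$ are replaced by $y_s=y-sq$ and $t-s$. The vector $y-y_s$ lies in the open set $(C_\rho\setminus\{0\})\cap B(0,2s)$. Hence there is $(u,p)\in\gph F$ with
\[
\|u-x\|\le\tau\|y_s-v\|,\qquad y-p\in C_\rho,\qquad\|y-p\|<2s .
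\]
For small $s$ we have $(u,p)\in\Gamma_\rho$, so $d(x,F^{-1}(y))\le\tau\|y_s-v\|+2cs$. Let $s\downarrow0$.
\end{proof}

\section{Coderivative criteria for directional metric regularity}

From now on $X$ and $Y$ are Asplund spaces and $F$ is closed. The Fr\'echet normal cone $N(\Omega,\xi)$ to a set $\Omega$ at $\xi\in\Omega$ consists of the functionals $\xi^*$ such that $\la\xi^*,\xi'-\xi\ra\le o(\|\xi'-\xi\|)$ for $\xi'\in\Omega$. The Fr\'echet coderivative is
\[
D^*F(x,v)(y^*)=\{x^*\in X^*:\ (x^*,-y^*)\in N(\gph F,(x,v))\}.
\]
The following consequence of the definition will be used several times. If $x^*\in D^*F(x,v)(y^*)$ and $d(x,F^{-1}(v+sw))\le\tau s\|w\|$ for all small $s>0$, then
\begin{equation}\label{test}
-\la y^*,w\ra\le\tau\|w\|\,\|x^*\| .
\end{equation}

We also use the fuzzy sum rule \cite[Theorem 2.33]{Mor} in the following form. Let a continuous convex function $f$ on an Asplund space attain a local minimum over a closed set $\Omega$ at $\hat\xi$. Then for every $\eta>0$ there are $\xi\in\Omega$ and $\xi'$, both within $\eta$ of $\hat\xi$, such that $d(0,\partial f(\xi')+N(\Omega,\xi))<\eta$.

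Let $\Sigma_\delta$ be the set of tips of $\delta$-chords. Let $\widetilde\Sigma_\delta\supseteq\Sigma_\delta$ be the set of $(x,v)\in\Gamma_\delta$ for which there are $e\in E$, $t>0$ and $(u,z)\in\gph F$ with
\begin{equation}\label{wide}
\|u-x\|<\delta\min\{t,1\},\qquad\|v-te-z\|<\delta t .
\end{equation}
The set $\widetilde\Sigma_\delta$ is relatively open in $\gph F$. Put
\begin{gather*}
P_\delta=\Big\{y^*\in Y^*:\ \inf_{e\in E}\la y^*,e\ra\le\delta\|y^*\|\Big\},\\
\mu(S,P)=\inf\{\|x^*\|:\ x^*\in D^*F(x,v)(y^*),\ (x,v)\in S,\ y^*\in P,\ \|y^*\|=1\},
\end{gather*}
and define three constants $\tilde\theta\le\theta\le m$ by the monotone limits
\[
m=\lim_{\delta\downarrow0}\mu(\Gamma_\delta,P_\delta),\qquad
\theta=\min\Big\{m,\lim_{\delta\downarrow0}\mu(\Sigma_\delta,Y^*)\Big\},\qquad
\tilde\theta=\min\Big\{m,\lim_{\delta\downarrow0}\mu(\widetilde\Sigma_\delta,Y^*)\Big\}.
\]
When several multifunctions are involved, we write $m(F)$, $\Sigma_\delta(F)$, and so on.

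For $r\in(0,\infty]$ let $F_r(x)=F(x)\cap\bar B(y_0,r)$, so that $F_\infty=F$. Consider the condition
\begin{equation}\label{lip}
F_R(u)\subseteq F(x)+\bar B(0,L\|u-x\|)\qquad\text{for all }u,x\text{ near }x_0 .
\end{equation}
We call $F$ \emph{Lipschitz} if it holds for some $L$ with $R=\infty$, and \emph{pseudo-Lipschitz} if it holds for some $L$ and some $R>0$. The main result of the paper is the following.

\begin{theorem}\label{main}
Let $X,Y$ be Asplund spaces, let $F:X\rightrightarrows Y$ be closed, let $(x_0,y_0)\in\gph F$, and let $\emptyset\neq E\subseteq S_Y$.
\begin{enumerate}
\item[(i)] $F$ is $E$-regular at $(x_0,y_0)$ if and only if $m>0$ and $\gap_EF=0$.
\item[(ii)] The condition $\tilde\theta>0$ is sufficient for $E$-regularity, and $\theta>0$ is necessary.
\item[(iii)] If $F$ has $E$-convex values, then $\theta=m$, and $F$ is $E$-regular if and only if $m>0$.
\item[(iv)] If $F$ is Lipschitz, then $\tilde\theta=\theta$, and $F$ is $E$-regular if and only if $\theta>0$. If \eqref{lip} holds with $R<\infty$, then $F_r$ is $E$-regular for some $r\in(0,R]$ if and only if $\theta(F_r)>0$ for some $r\in(0,R]$.
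\end{enumerate}
\end{theorem}

The last statement is made for localizations because remote points of $F(x)$ enter Definition~\ref{defreg}, while the pseudo-Lipschitz property says nothing about them.

The proof requires three lemmas.

\begin{lemma}\label{ek}
Let $Z$ be Asplund, $\Omega\subseteq X\times Z$ closed, and $\psi:Z\to[0,\infty)$ convex and continuous. Let $(x,z)\in\Omega$ and $\tau,\eps>0$. Then there is $(\hat x,\hat z)\in\Omega$ satisfying
\[
\tau^{-1}\|\hat x-x\|+\psi(\hat z)\le\psi(z)
\]
and having the following property. There are points $(x',z')\in\Omega$ and $z''\in Z$, arbitrarily close to $(\hat x,\hat z)$ and $\hat z$ respectively, and a normal $(x^*,-z^*)\in N(\Omega,(x',z'))$ such that
\[
\|x^*\|\le\tau^{-1}+\eps,\qquad d(z^*,\partial\psi(z''))<\eps .
\]
\end{lemma}

\begin{proof}
Apply Ekeland's principle \cite{Ek} on $\Omega$, with the metric given by the norm $\tau^{-1}\|u\|+\frac\eps2\|p\|$. It yields a point $(\hat x,\hat z)$ which satisfies the first inequality and minimizes
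$\psi(p)+\tau^{-1}\|u-\hat x\|+\frac\eps2\|p-\hat z\|$ over $(u,p)\in\Omega$. Now apply the fuzzy sum rule with any $\eta<\eps/2$.
\end{proof}

For $w\in Y\setminus\{0\}$ and $k\ge1/\|w\|$, consider
\[
\Phi(h)=\min_{t\ge0}\big(t+k\|h+tw\|\big),\qquad h\in Y .
\]
This function is sublinear and $k$-Lipschitz, and
\begin{equation}\label{phi1}
\|h\|/\|w\|\le\Phi(h)\le k\|h\|,\qquad\Phi(-tw)\le t\quad(t\ge0).
\end{equation}
Every $b\in\partial\Phi(h)$ satisfies $\la b,h\ra=\Phi(h)$. Moreover,
\begin{equation}\label{phi2}
\Phi(h)<k\|h\|,\quad b\in\partial\Phi(h)\quad\Longrightarrow\quad\la b,w\ra=-1 .
\end{equation}
Indeed, in this case the minimum is attained at some $t>0$. Therefore $\Phi(h-sw)\le\Phi(h)+s$ for all small $s$ of either sign.

For a set $U\subseteq X\times Y$ meeting $\gph F$, put
\begin{gather*}
A_U=\{y^*:\ x^*\in D^*F(x,v)(y^*)\text{ for some }(x,v)\in\gph F\cap U\text{ and }\|x^*\|\le1\},\\
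\gamma_U(w)=\sup\{-\la y^*,w\ra:\ y^*\in A_U\}.
\end{gather*}
The function $\gamma_U:Y\to[0,\infty]$ is sublinear. For $U=U_\delta$ we write $A_\delta$ and $\gamma_\delta$. The next lemma is in the spirit of the mean value inequalities of Clarke and Ledyaev \cite{CL}.

\begin{lemma}\label{reach}
Let $(x,v)\in\gph F$, $w\in Y$, $\tau>0$ and $U\supseteq B(x,2\tau)\times B(v,3\|w\|)$. If $\gamma_U(w)<\tau$, then $v+w\in\cl F(\bar B(x,\tau))$.
\end{lemma}

\begin{proof}
We may assume $w\ne0$. Put $y=v+w$ and choose $\eps>0$ with
$(\tau^{-1}+\eps)\gamma_U(w)<1-\eps\|w\|$.
Apply Lemma~\ref{ek} to $\Omega=\gph F$ and $\psi(p)=\Phi(p-y)$ at $(x,v)$. Since $\psi(v)\le1$, we obtain $(\hat x,\hat p)\in\gph F$ with $\|\hat x-x\|\le\tau$ and $\Phi(\hat p-y)\le1$. By \eqref{phi1}, $\|\hat p-v\|\le2\|w\|$.

Suppose that $\Phi(\hat p-y)<k\|\hat p-y\|$. This inequality persists near $\hat p$. By Lemma~\ref{ek} and \eqref{phi2}, at some point of $\gph F\cap U$ there is a normal $(x^*,-y^*)$ with $\|x^*\|\le\tau^{-1}+\eps$ and $-\la y^*,w\ra\ge1-\eps\|w\|$. This contradicts the choice of $\eps$. Hence $\|\hat p-y\|\le1/k$, and $k$ is arbitrarily large.
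\end{proof}

For coderivative conditions ensuring directional openness in other settings, compare the following lemma with \cite{DPS} and \cite[Theorem 3.4]{DP}.

\begin{lemma}\label{open}
The following are equivalent:
\begin{enumerate}
\item[(a)] $m>0$;
\item[(b)] there are $c>0$ and $\rho\in(0,1)$ such that
\begin{equation}\label{ineq}
\rho\|y^*\|\le\la y^*,e\ra+c\|x^*\|\quad\text{for all }e\in E,\ (x,v)\in\Gamma_\rho,\ x^*\in D^*F(x,v)(y^*);
\end{equation}
\item[(c)] $F$ is $E$-open.
\end{enumerate}
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). Choose $\rho$ and $m'>0$ with $\mu(\Gamma_\rho,P_\rho)\ge m'$. If $y^*\notin P_\rho$, the inequality in \eqref{ineq} holds for every $c$. Otherwise $\rho\|y^*\|-\la y^*,e\ra\le2\|y^*\|\le2\|x^*\|/m'$.

(b)$\Rightarrow$(a). Relation \eqref{ineq} gives $m\ge\rho/c$.

(c)$\Rightarrow$(b). Let $c,\rho$ be the constants of openness. Apply \eqref{test} to $w=e+\rho h$ and take the supremum over $\|h\|<1$. This gives \eqref{ineq} with $2c$ in place of $c$.

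(b)$\Rightarrow$(c). By \eqref{ineq},
\begin{equation}\label{gam}
\gamma_\rho(q)\le c\qquad\text{whenever }e\in E,\ \|q-e\|\le\rho .
\end{equation}
Let $\rho'\in(0,\rho/2)$ be small. Take $(x,v)\in\Gamma_{\rho'}$ and $w=tq$, where $t>0$, $\|w\|<\rho'$ and $\|q-e\|<\rho'$ for some $e\in E$. Then $t\le2\|w\|$. Put $y=v+w$ and $t_j=2^{-j}t$. Starting from $(u_0,p_0)=(x,v)$, we construct $(u_j,p_j)\in\gph F$ with
\[
\|y-p_j-t_jq\|\le\rho t_j/4,\qquad\|u_{j+1}-u_j\|\le ct_j .
\]
Given $(u_j,p_j)$, let $w_j=y-t_{j+1}q-p_j$. Then $\|w_j-t_{j+1}e\|\le\rho t_{j+1}$, so $\gamma_\rho(w_j)\le ct_{j+1}<ct_j$. Lemma~\ref{reach}, applied at $(u_j,p_j)$ with $w_j$ and $\tau=ct_j$, provides $(u_{j+1},p_{j+1})$. All the balls involved lie within a distance $(4c+7)t$ of $(x,v)$, hence in $U_\rho$ when $\rho'$ is small enough.

The sequence $(u_j,p_j)$ converges to a point $(u,y)$, which belongs to $\gph F$ by closedness. Finally, $\|u-x\|\le2ct\le4c\|w\|$.
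\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Combine Theorem~\ref{metric} and Lemma~\ref{open}.

(ii) Let $F$ be $E$-regular. Then $m>0$ by (i). By \eqref{tip} and \eqref{test}, we have $\|y^*\|\le\tau\|x^*\|$ for every normal $(x^*,-y^*)$ at a point of $\Sigma_\delta$, when $\delta$ is small. Hence $\theta>0$.

Now let $\tilde\theta>0$. Then $m>0$, and there are $c>0$ and $\sigma\in(0,1)$ such that $\|y^*\|\le c\|x^*\|$ for every normal $(x^*,-y^*)$ at a point of $\widetilde\Sigma_\sigma$. Let $(4+4c)\delta\le\sigma$. Take a $\delta$-chord $(x,v,e,t)$ and $0<s\le\delta\min\{t,1\}$, and put $U=B(x,4cs)\times B(v,3s)$. Every $(u,p)\in\gph F\cap U$ satisfies
\[
(u,p)\in\Gamma_\sigma,\qquad\|x-u\|<4c\delta\min\{t,1\},\qquad d(p-te,F(x))<4\delta t ,
\]
and so belongs to $\widetilde\Sigma_\sigma$. Therefore $\gamma_U(-se)\le cs$, and Lemma~\ref{reach} gives $v-se\in\cl F(\bar B(x,2cs))$. As $2c<1/\delta$, we get $\omega_\delta=0$, and (i) applies.

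(iii) The equivalence follows from (i) and Proposition~\ref{convgap}. Let $(x,v,e,t)$ be a $\delta$-chord with $\delta$ small, and take $z\in F(x)$ with $\|v-te-z\|<\delta t$. If $x^*\in D^*F(x,v)(y^*)$, then $\la y^*,z-v\ra\ge0$, because $[z,v]\subseteq F(x)$. Hence $\la y^*,e\ra\le\delta\|y^*\|$, and so $y^*\in P_\delta$. Thus $\mu(\Sigma_\delta,Y^*)\ge\mu(\Gamma_\delta,P_\delta)$, which gives $\theta=m$.

(iv) Let either $r<r'\le R<\infty$ or $r=r'=R=\infty$. Take $(x,v)\in\widetilde\Sigma_\delta(F_r)$, with $e,t,u,z$ as in \eqref{wide}. By \eqref{lip}, there is $z'\in F(x)$ with $\|z'-z\|\le L\delta\min\{t,1\}$. For small $\delta$ we have $z'\in F_{r'}(x)$, and therefore
\[
\widetilde\Sigma_\delta(F_r)\subseteq\Sigma_{(1+L)\delta}(F_{r'}).
\]
The coderivatives of $F_r$ and $F_{r'}$ agree near $(x_0,y_0)$, so $\tilde\theta(F_r)\ge\theta(F_{r'})$. Both assertions now follow from (ii).
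\end{proof}

For one direction, the criterion has a point-based form. Consider the sequences satisfying
\begin{equation}\label{seq}
\gph F\ni(x_k,v_k)\to(x_0,y_0),\qquad x_k^*\in D^*F(x_k,v_k)(y_k^*),\qquad\|x_k^*\|\to0,\qquad y_k^*\xrightarrow{w^*}y^* ,
\end{equation}
and let $K$ be the set of their limits $y^*$. The inverse $F^{-1}$ is \emph{partially sequentially normally compact} (PSNC) at $(y_0,x_0)$ if \eqref{seq} with $y^*=0$ implies $\|y_k^*\|\to0$. In finite dimensions PSNC is automatic, and $K$ is the kernel of the limiting coderivative of $F$ at $(x_0,y_0)$.

\begin{corollary}
Let $F$ be closed, with convex values near $x_0$, and let $\bar y\in S_Y$. Then $F$ is metrically regular in the direction $\bar y$ at $(x_0,y_0)$ if and only if $F^{-1}$ is PSNC at $(y_0,x_0)$ and $\la y^*,\bar y\ra>0$ for every $y^*\in K\setminus\{0\}$.
\end{corollary}

\begin{proof}
If $m>0$, then \eqref{ineq} gives $\rho\limsup\|y_k^*\|\le\la y^*,\bar y\ra$ along every sequence \eqref{seq}. This proves both conditions. Suppose that $m=0$. The dual unit ball of an Asplund space is weak$^*$ sequentially compact, so there is a sequence \eqref{seq} with $\|y_k^*\|=1$ and $\la y^*,\bar y\ra\le0$. If $y^*=0$, then PSNC fails. Otherwise the condition on $K$ fails.
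\end{proof}

We turn to the modulus. The condition of \cite{HT} involves $G=F\times F$ and the sets
\[
T(e,\delta)=\{(y_1^*,y_2^*):\ \|y_1^*\|\le1+\delta,\ \la y_1^*,e\ra\le\delta,\ |\la y_2^*,e\ra|\le\delta,\ \|y_1^*+y_2^*\|=1\}.
\]
It requires the positivity of
\[
m_G=\lim_{\delta\downarrow0}\inf\{\|x^*\|:\ x^*\in D^*G(x,v_1,v_2)(T(e,\delta)),\ e\in E,\ (x,v_1),(x,v_2)\in\Gamma_\delta\}.
\]
Since $D^*F(x,v)(y^*)\subseteq D^*G(x,v,v)(y^*,0)$, we always have $m_G\le m$. Put
\[
\gamma=\lim_{\delta\downarrow0}\ \sup_{e\in E}\gamma_\delta(e),\qquad
\kappa=\lim_{\delta\downarrow0}\ \sup\{\|y^*\|:\ y^*\in P_\delta\cap\conv A_\delta\}.
\]

\begin{theorem}\label{modulus}
Let $F$ be closed, with convex values near $x_0$, and let $m>0$. Then $\kappa<\infty$ and
\[
\gamma\le\reg_EF\le\min\{\kappa,\,1/m_G\}.
\]
If $F$ is at most single-valued near $x_0$, then $\reg_EF=\gamma$.
\end{theorem}

The bound $1/m_G$ is that of \cite[Theorem 5]{HT}; see also \cite{HNT}. We prove it without the pseudo-Lipschitz assumption, so that Theorems~\ref{main} and \ref{modulus} contain that theorem together with its constant. We do not obtain an exact modulus for general set-valued $F$.

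\begin{proof}
The lower bound follows from Lemma~\ref{nec} and \eqref{test}. Let $c,\rho$ be as in \eqref{ineq}. The convex inequality $\rho\|y^*\|-\la y^*,e\ra\le c$ holds on $A_\rho$, hence on $\conv A_\rho$, for every $e\in E$. It gives $\kappa\le c/\rho$.

For the upper bounds we use Lemma~\ref{exact}. In each step we take data \eqref{adm}, with $\delta$ sufficiently small in terms of the constants chosen in that step. For $\lambda\ge0$ we have
\begin{equation}\label{comb}
p_\lambda:=\frac{tv+\lambda z}{t+\lambda}\in F(x),\qquad y-p_\lambda=\frac t{t+\lambda}(y-v+\lambda q).
\end{equation}

\emph{Step 1: the single-valued case.} Let $\tau>\gamma$, and choose $\sigma\le\rho$ with $\sup_{e\in E}\gamma_\sigma(e)<\tau$. Here $y-v=tq$ and $t\le r/(1-\delta)$. Write
\[
q=(1-\delta/\rho)\,e+(\delta/\rho)\big(e+\rho(q-e)/\delta\big).
\]
By \eqref{gam}, $\gamma_\sigma(q)\le\gamma_\sigma(e)+c\delta/\rho$. Thus $\gamma_\sigma(y-v)<\tau r$ for small $\delta$. Lemmas~\ref{reach} and \ref{exact} give $\reg_EF\le\tau$.

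\emph{Step 2: the bound $\kappa$.} Let $\tau>\kappa'>\kappa$, and choose $\sigma$ with $\|y^*\|\le\kappa'$ on $P_\sigma\cap\conv A_\sigma$. Assume $\delta\le\sigma/2$ and put $\Lambda=2r/\sigma$. Every $y^*\in\conv A_\sigma$ satisfies
\[
\min_{0\le\lambda\le\Lambda}\big(-\la y^*,y-v+\lambda q\ra\big)\le\kappa'r .
\]
Indeed, take $\lambda=0$ if $y^*\in P_\sigma$. Otherwise $\la y^*,q\ra\ge\sigma\|y^*\|/2$, and we take $\lambda=\Lambda$.

The expression is affine in each of $\lambda$ and $y^*$, and $[0,\Lambda]$ is compact. By the minimax theorem \cite{Fan}, the minimum over $\lambda$ commutes with the supremum over the convex set $\conv A_\sigma$. Hence $\gamma_\sigma(y-v+\lambda q)\le\kappa'r$ for some $\lambda\in[0,\Lambda]$. By \eqref{comb}, $\gamma_\sigma(y-p_\lambda)<\tau r$ and $\|y-p_\lambda\|\le r+2\Lambda$. For small $\delta$, Lemma~\ref{reach} at $(x,p_\lambda)$ gives $y\in\cl F(\bar B(x,\tau r))$. Therefore $\reg_EF\le\tau$.

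\emph{Step 3: the bound $1/m_G$.} Let $m_G>m'>1/\tau>0$. Choose $\sigma\in(0,1)$ such that the infimum defining $m_G$ exceeds $m'$ at $\sigma$, and such that $F$ has convex values on $B(x_0,\sigma)$. Fix
\[
0<\alpha<\sigma/8,\qquad 0<\eps<\alpha^2/4,\qquad\tau^{-1}+\eps<m'(1-2\eps).
\]
Assume $\delta\le\alpha$, and put $\lambda=r/\alpha$, $q'=q+(y-v)/\lambda$ and $w=q'/\alpha^2$. Then $\|q'-e\|\le2\alpha$ and $2\eps\|w\|\le1$. Let $\Phi$ correspond to this $w$ and to a large $k$. By \eqref{comb} and \eqref{phi1}, $\Phi(p_\lambda-y)\le\alpha^2\lambda=\alpha r$.

Apply Lemma~\ref{ek} to $\Omega=\gph G$ and $\psi(v_1,v_2)=\|v_1-y\|+\Phi(v_2-y)$ at $(x,v,p_\lambda)$. We obtain $(\hat x,\hat v_1,\hat v_2)\in\gph G$ with
\[
\|\hat x-x\|\le\tau(1+\alpha)r,\qquad\psi(\hat v_1,\hat v_2)<2r .
\]
By \eqref{phi1}, $(\hat x,\hat v_i)\in\Gamma_\sigma$ for $i=1,2$ if $\delta$ is small, independently of $k$. We claim that $d(y,F(\hat x))\le6r/k$.

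Suppose not. Then $\|\hat v_i-y\|>6r/k$, and in particular $\Phi(\hat v_2-y)<k\|\hat v_2-y\|$. Take the points of Lemma~\ref{ek} sufficiently close to $(\hat x,\hat v_1,\hat v_2)$, and use \eqref{phi1} and \eqref{phi2}. We find $(u,v_1),(u,v_2)\in\Gamma_\sigma$ and $x^*\in D^*G(u,v_1,v_2)(y_1^*,y_2^*)$ such that $\|x^*\|\le\tau^{-1}+\eps$, $\Phi(v_2-y)<2r$, and
\begin{align*}
&\|y_1^*\|\le1+\eps,&&\la y_1^*,v_1-y\ra\ge(1-2\eps)\|v_1-y\|>3r/k,\\
&|\la y_2^*,w\ra|\le3/2,&&\la y_2^*,v_2-y\ra\ge\Phi(v_2-y)-2\eps\|v_2-y\|\ge0 .
\end{align*}
Since $F(u)$ is convex, $\la y_1^*,v_2-v_1\ra\ge0$ and $\la y_2^*,v_1-v_2\ra\ge0$. The second of these inequalities yields $\la y_2^*,v_1-y\ra\ge0$, so that
\[
\beta:=\|y_1^*+y_2^*\|\ge1-2\eps .
\]
The first yields $\la y_1^*,v_2-y\ra>3r/k$. As $\Phi(v_2-y)<2r$, there is $t'\ge0$ with $\|v_2-y+t'w\|<2r/k$. It follows that $\la y_1^*,w\ra<0$. Using $\|q'-e\|\le2\alpha$, we now obtain
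\[
\frac{\|y_1^*\|}\beta\le1+\sigma\le2,\qquad\frac{\|y_2^*\|}\beta\le3,\qquad
\frac{\la y_1^*,e\ra}\beta\le4\alpha,\qquad\frac{|\la y_2^*,e\ra|}\beta\le3\alpha^2+6\alpha .
\]
Thus $(y_1^*,y_2^*)/\beta\in T(e,\sigma)$, while $\|x^*\|/\beta<m'$. This contradiction proves the claim.

Letting $k\to\infty$ and applying Lemma~\ref{exact}, we get $\reg_EF\le\tau(1+\alpha)$. Finally let $\alpha\downarrow0$ and $\tau\downarrow1/m_G$.
\end{proof}

The first example shows that the improvement is strict even under both hypotheses of \cite{HT}.

\begin{example}\label{ex1}
Let $X=Y$ be the Euclidean plane with standard basis $e_1,e_2$. Let $E=\{e_2\}$, $(x_0,y_0)=(0,0)$, and
\[
F(x)=\bar B(x,\|x\|/3).
\]
This multifunction is Lipschitz and has convex values. Its graph is $\{f\le0\}$, where $f(x,y)=\|y-x\|-\|x\|/3$, and $d(y,F(x))=\max\{f(x,y),0\}$. Moving $x$ straight towards $y$ decreases $f$ at a rate of at least $2/3$, and $f(y,y)\le0$. Hence \eqref{MR} holds everywhere with $\tau=3/2$.

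For $s>0$, the gradients of $f$ at the boundary points $(se_1,\frac43se_1)$ and $(se_1,\frac23se_1)$ are $(-\frac43e_1,e_1)$ and $(\frac23e_1,-e_1)$. Combining these normals with weights $1$ and $2$ gives
\[
0\in D^*G\big(se_1,\tfrac43se_1,\tfrac23se_1\big)(-e_1,2e_1).
\]
Since $(-e_1,2e_1)\in T(e_2,\delta)$ for every $\delta$, we have $m_G=0$. So the condition of \cite{HT} is not necessary, contrary to \cite[Proposition 2 and Theorem 6]{HT}.

In contrast, Theorem~\ref{modulus} is exact here. Relation \eqref{test} gives $\kappa\le3/2$. The normal $(-\frac23e_2,e_2)$ at $(-se_2,-\frac23se_2)$ gives $\gamma\ge3/2$. Hence $\gamma=\reg_EF=\kappa=3/2$.
\end{example}

The second example shows that the gap cannot be removed from Theorem~\ref{main}(i), even if all normal cones and all chords are known.

\begin{example}\label{ex2}
Let $X=\R^2$ with the maximum norm, $Y=\R$, $E=\{1\}$, and $a_k=2^{-k}$. The reference point is the origin. For $j=1,2$ define a closed multifunction $H_j$ by
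\[
\gph H_j=\{(s,0;-s):s\in\R\}\cup\{(0,s;s):s\in\R\}\cup\bigcup_{k\ge1}\{(a_k,s;s):s\ge-a_k^{\,j}\}.
\]
The only values with more than one point are $H_j(a_k,0)=\{-a_k,0\}$.

The multifunction $H_1$ is $E$-regular with modulus $1$. To see this, let $y\in H_1(x)+\R_+$ and let $v\in H_1(x)$ be nearest to $y$. If $v\le y$, move upwards from $(x,v)$ along its line or ray. Otherwise $x=(a_k,0)$, $v=0$ and $-a_k\le y<0$, and then $(a_k,y)\in H_1^{-1}(y)$.

The multifunction $H_2$ is not $E$-regular. For $k\ge2$, $x=(a_k,0)$ and $y=-2a_k^2$, we have
\[
y\in H_2(x)+\R_+,\qquad d(y,H_2(x))\le2a_k^2,\qquad d(x,H_2^{-1}(y))\ge a_k/2 .
\]

Now let $h:\gph H_1\to\gph H_2$ send $(a_k,s;s)$ to $(a_k,a_ks;a_ks)$ when $s<0$, and fix all other points. This homeomorphism preserves the distance to the origin, and the two multifunctions have the same chords. Moreover,
\[
N(\gph H_2,h(\xi))=N(\gph H_1,\xi)\qquad\text{for all }\xi\in\gph H_1 .
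\]
For $\xi\ne0$ this holds because the graphs near $\xi$ and $h(\xi)$ are translates of each other. At the origin, both normal cones equal $\{(\lambda,-\lambda;\lambda):\lambda\le0\}$. Thus no condition that depends only on these data can distinguish $H_1$ from $H_2$. In particular $\theta(H_2)=\theta(H_1)>0$, so $H_2$ is $E$-open and has a positive gap.
\end{example}

\section{The radius of directional metric regularity}

Directional regularity persists under small Lipschitz perturbations \cite{AAI,Io10,HT}. We now determine how large they may be. Let $\rad_EF$ be the infimum of all $\ell$ with the following property: there is a mapping $g:X\to Y$, $\ell$-Lipschitz near $x_0$ and with $g(x_0)=0$, such that $F+g$ is not $E$-regular at $(x_0,y_0)$.

For ordinary metric regularity, this radius was introduced by Dontchev, Lewis and Rockafellar \cite{DLR}, and computed in Asplund spaces by Gfrerer and Kruger \cite{GK}. The use of bumps with disjoint supports in the proof below follows \cite{GK}.

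\begin{theorem}\label{radius}
Let $X,Y$ be Asplund spaces and let $F$ be closed. Then
\[
\tilde\theta\le\rad_EF\le\theta .
\]
If $F$ has $E$-convex values, then $\rad_EF=m$. If $F$ is Lipschitz, then $\rad_EF=\theta$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Let $g$ be $\ell$-Lipschitz near $x_0$, with $g(x_0)=0$. Restricting $F$ to a small closed ball around $x_0$ affects neither regularity nor the constants, so we may assume that $F+g$ is closed.

Let $x^*\in D^*(F+g)(x,v+g(x))(y^*)$, where $\|y^*\|=1$ and $x$ is near $x_0$. For every $\eps>0$, the point $(x,v)$ is a local minimizer over $\gph F$ of
\[
(u,p)\mapsto\la y^*,p\ra+(\|x^*\|+\ell+\eps)\|u-x\|+\eps\|p-v\| .
\]
The fuzzy sum rule gives points $(u,p)\in\gph F$, arbitrarily close to $(x,v)$, and $u^*\in D^*F(u,p)(p^*)$ with
\[
\|p^*-y^*\|\le2\eps,\qquad\|u^*\|\le\|x^*\|+\ell+2\eps .
\]
If $y^*\in P_\delta$, then $p^*\in P_{2\delta}$ for small $\eps$. If $(x,v+g(x))\in\widetilde\Sigma_\delta(F+g)$, then $(x,v)$ belongs to the relatively open set $\widetilde\Sigma_{(1+\ell)\delta}(F)$, and we may take $(u,p)$ in that set. Consequently,
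\[
m(F+g)\ge m(F)-\ell,\qquad\tilde\theta(F+g)\ge\tilde\theta(F)-\ell .
\]
Theorem~\ref{main}(ii) now gives $\rad_EF\ge\tilde\theta$. If $F$ has $E$-convex values, then so does $F+g$, and Theorem~\ref{main}(iii) gives $\rad_EF\ge m=\theta$. If $F$ is Lipschitz, then $\tilde\theta=\theta$.

\emph{Upper bound.} Let $\theta<\ell'<\ell$. There are $(x_k,v_k)\to(x_0,y_0)$ in $\gph F$, $e_k\in E$ and $x_k^*\in D^*F(x_k,v_k)(y_k^*)$, with $\|y_k^*\|=1$ and $\|x_k^*\|\le\ell'$, such that one of the following holds for all $k\ge2$:
\begin{enumerate}
\item[(A)] $\la y_k^*,e_k\ra\le1/k$;
\item[(B)] $(x_k,v_k,e_k,t_k)$ is a $(1/k)$-chord for some $t_k>0$.
\end{enumerate}
After passing to a subsequence, either $x_k=x_0$ for all $k$, or $0<\|x_{k+1}-x_0\|\le\|x_k-x_0\|/4$ for all $k$. Choose $b_k\in S_Y$ with
$\la y_k^*,b_k\ra\le-\max\{1/2,\ell'/\ell\}$.
Choose $r_k\in(0,1/k)$, with $r_k\le t_k$ in case (B), so small that
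\begin{equation}\label{normal}
\la x_k^*,u-x_k\ra-\la y_k^*,p-v_k\ra\le\tfrac1k\|(u,p)-(x_k,v_k)\|
\end{equation}
for all $(u,p)\in\gph F\cap\bar B((x_k,v_k),r_k)$.

If $x_k\ne x_0$, we also require $r_k\le\|x_k-x_0\|/2$. The balls $\bar B(x_k,r_k)$ are then disjoint, and we put
\[
g(u)=\ell\sum_k\max\{r_k-\|u-x_k\|,0\}\,b_k .
\]
If $x_k=x_0$, we require $r_{k+1}\le r_k/k^2$ and put
\[
g(u)=-\ell\int_0^{\|u-x_0\|}b(s)\,ds ,
\]
where $b=b_k$ on $(r_{k+1},r_k]$ and $b=0$ elsewhere. In both cases $g$ is $\ell$-Lipschitz, $g(x_0)=0$, and
\begin{equation}\label{tent}
\big\|g(u)-g(x_k)+\ell\|u-x_k\|b_k\big\|\le2\ell r_k/k^2\qquad\text{for }u\in\bar B(x_k,r_k).
\end{equation}

Suppose that $F+g$ is $E$-regular with constants $\tau,\delta$. Put $q_k=e_k+\delta b_k/2$ in case (A), and $q_k=b_k$ in case (B). Then $\|q_k\|\le2$ and $\limsup\la y_k^*,q_k\ra<0$. Let
\[
s_k=r_k/k,\qquad y_k=v_k+g(x_k)+s_kq_k .
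\]
For large $k$ we have $y_k\in(F+g)(x_k)+C_\delta$. In case (A) this is clear. In case (B) it follows from $d(y_k-t_ke_k,(F+g)(x_k))<2t_k/k$.

Regularity therefore provides $u_k$ with $\|u_k-x_k\|\le3\tau s_k$ and $p_k:=y_k-g(u_k)\in F(u_k)$. By \eqref{tent},
\[
p_k-v_k=s_kq_k+\ell\|u_k-x_k\|b_k+o(s_k).
\]
Since $s_k=o(r_k)$, relation \eqref{normal} applies to $(u_k,p_k)$ for large $k$. By the choice of $b_k$, it yields $-s_k\la y_k^*,q_k\ra\le o(s_k)$, a contradiction. Hence $\rad_EF\le\ell$, and $\ell>\theta$ is arbitrary.
\end{proof}

\begin{remark}
For $E=S_Y$ we have $P_\delta=Y^*$ and $\tilde\theta=\theta=m$, and Theorem~\ref{radius} reduces to the formula of \cite{GK}. For a single direction, the radius need not be the reciprocal of the modulus. If $F=A$ is a linear isomorphism and $E=\{e\}$, then Theorems~\ref{modulus} and \ref{radius} give $\reg_EA=\|A^{-1}e\|$ and $\rad_EA=1/\|A^{-1}\|$.
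\end{remark}

\end{document}
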